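# Limits of Remote Stabilization in DC Networks with Generic Load Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulated converter is active only below its crossover frequency, so the equipment that stabilizes a DC network need not be located at the loads. We study how far away it can be and how few sites suffice. The network has ideal sources and resistive-inductive lines and operates below its static loading limit. The loads are known only through admittance bounds and a common crossover frequency $\Omega$. Let $\gamma_S$ be the peak normalized impedance that they see below $\Omega$ when the equipment sites $S$ are grounded.

Explicitly sized capacitors stabilize all such loads if $\gamma_S<1$. If the lines share one time constant, no passive reciprocal shunt equipment does so when $\gamma_S\ge2$, and the constant 2 is best possible. For arbitrary lines with least time constant $\tau_{\min}$, stabilization requires $\gamma_S\le2+2/(\Omega\tau_{\min})^2$. This bound also holds for current sources with output capacitors, driven by any proper rational controller that measures the whole network. Finally, consider a radial network with one time constant and sites allowed anywhere along the lines. The least number of sites for reciprocal equipment, active or passive, equals the number of singular values above one of the normalized network impedance at $\Omega$, provided that none equals one. Capacitors attain this minimum.

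## I. Introduction

Most loads in a DC microgrid are converters that regulate their own output. Within the control bandwidth they draw nearly constant power, and the resulting negative incremental resistance can destabilize the network. The usual remedy is shunt capacitance or a damping circuit. When loads come from many vendors, it is attractive to concentrate this equipment at a few sites.

For ideal constant power loads (CPLs), topology-independent guarantees were obtained in [2], [3] by requiring a capacitor at every load. Impedance criteria, beginning with that of Middlebrook [4], allow more general loads. Cavanagh, Vorobev and Turitsyn [1] extended this approach to networks through the Augmented Power Dissipation and a decomposition into paths. They observed that a load which becomes passive above a crossover frequency can be supported by a capacitor some distance away. Later work gives topology-invariant phase conditions [5], decentralized conditions beyond passivity [6], and criteria under which only some devices are redesigned [7].

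Damping circuits have been designed analytically for one load [8], by matrix inequalities [9], and by numerical optimization of multiport dampers [10]. These methods produce or certify particular designs. We know of no earlier result that bounds, for this class of loads and over all designs, the distance or the number of sites.

Several classical ideas enter our proofs. The small-gain test is exact for reciprocal matrices [11]. For one lossless parasitic reactance, the factor 2 and the function attaining it are the dual of Bode's limit for two-terminal interstage networks [12], and our argument resembles the sum rules of [13]. The bound for active control follows Vesentini's idea that the spectral radius is subharmonic [14]. Placing supports at the nodes of a higher mode is familiar in mechanics [15], and Lemma 5 is related to nodal counts on graphs [16].

The contribution of this paper is a set of matching constructions and limits for the placement problem of [1]. For lines with one time constant $\tau$, capacitors can be placed $\sqrt{1+\Omega^2\tau^2}$ times farther away than the element-wise certificate of [1] permits for undamped capacitors (Theorem 1 and Lemma 6). Other passive reciprocal equipment gains less than a further factor 2, and this factor is sharp (Theorems 2 and 4). Coordinated linear control obeys nearly the same bound when $\Omega\tau$ is large (Theorem 3). If the network is also radial and the sites can be chosen freely, then outside a borderline case no reciprocal equipment, even active, needs fewer sites than capacitors do (Theorem 5).

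## II. Problem Formulation

The network is a finite graph in which every bus is connected to a source. Sources have zero voltage perturbation, and the other buses form the set $\mathcal V$. Line $e$ has voltage drop $\nabla_ev$, impedance $z_e(s)=r_e+sL_e$ with $r_e,L_e>0$, and time constant $\tau_e=L_e/r_e$. We write $\tau=\max\tau_e$ and $\tau_{\min}=\min\tau_e$, and call the network *uniform* if they coincide. The nodal admittance matrix of the lines is $Y_{\mathcal N}(s)$. Shunt capacitance is present only where equipment is installed.

We denote the open right half-plane by $\mathbb C_+$ and call $|\omega|\le\Omega$ *the band*. Matrix norms are spectral norms.

**Definition 1.** The load at bus $k\in\mathcal L\subseteq\mathcal V$, with rating $Y_k>0$, is *admissible* if its admittance is $Y_k\delta_k(s)$, where $\delta_k$ is real rational, has no poles in $\overline{\mathbb C}_+$, and satisfies
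$$|\delta_k(j\omega)|\le1\ \text{ for all }\omega,\qquad \operatorname{Re}\delta_k(j\omega)\ge0\ \text{ for }|\omega|\ge\Omega .$$

This is the information about the loads used in [1]. Let $B$ have the columns $\sqrt{Y_k}\,e_k$, $k\in\mathcal L$, where $e_k$ is a coordinate vector, and let $\Delta=\operatorname{diag}(\delta_k)$. The load admittance matrix is $B\Delta B^T$.

Equipment is connected at a finite set $S$ of *sites*. A site is a bus in $\mathcal V$ or an interior point of a line. In the latter case we make it a bus by splitting the line impedance proportionally. Put $F=\mathcal V\setminus S$.

**Definition 2.** *Equipment at $S$* is a real rational nodal admittance matrix $Y_{\mathcal E}(s)$ whose rows in $F$ vanish. It is

- *reciprocal* if $Y_{\mathcal E}=Y_{\mathcal E}^T$;
- *passive* if $Y_{\mathcal E}$ is analytic in $\mathbb C_+$ and $Y_{\mathcal E}+Y_{\mathcal E}^\dagger\succeq0$ there;
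- *controlled* if $Y_{\mathcal E}=sC+J(s)$, where $C$ is diagonal and positive on $S$, and $J$ is proper.

Reciprocal equipment includes all RLC multiports and all active dampers that respond only to their own bus voltage. Controlled equipment consists of current sources with output capacitors. Its controller may use every bus voltage, and hence every line current.

**Definition 3.** Put $Y_0=Y_{\mathcal N}+Y_{\mathcal E}$ and $Y=Y_0+B\Delta B^T$. The equipment *stabilizes* the network if, for all admissible loads, including zero loads, $Y^{-1}$ exists and has no finite poles in $\overline{\mathbb C}_+$.

The normalized impedances seen by the loads, with the equipment connected and with the sites grounded, are
$$Z=B^TY_0^{-1}B,\qquad Z_S=B_F^T\big((Y_{\mathcal N})_{FF}\big)^{-1}B_F .$$
We measure the electrical distance between loads and sites by
$$\gamma_S=\max_{|\omega|\le\Omega}\|Z_S(j\omega)\| .$$

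For positive numbers $\ell_e$, let $K_S[\ell]$ be the matrix $Z_S$ obtained when each line is replaced by a resistor $\ell_e$. Then
$$\|K_S[\ell]\|=\max\Big\{\|B^Tv\|^2:\ \sum_e|\nabla_ev|^2/\ell_e\le1,\ v|_S=0\Big\},\tag{1}$$
which is nondecreasing in each $\ell_e$. We use three instances:
$$\rho_S=\|K_S[r]\|,\qquad\Lambda_S=\|K_S[L]\|,\qquad K_S=K_S[\,|z(j\Omega)|\,].$$
Throughout, the network is below its static loading limit: $\rho:=\rho_\emptyset<1$.

In a uniform network $Z_S(s)=(1+s\tau)K_S[r]$, so
$$\gamma_S=\|K_S\|=\rho_S\sqrt{1+\Omega^2\tau^2},\qquad\Lambda_S=\tau\rho_S .$$
For a single load at the end of a line of resistance $R$ from a site, $\rho_S=RY_k$.

## III. Effective Network Impedance and Stability Conditions

### A. Effective Impedance Representation

We first record which values an admissible load can take. Let $D=\{d:\operatorname{Re}d>0,\ |d|<1\}$.

**Lemma 1.** *Let $\omega_0>0$. There is an admissible $\delta$ with $\delta(j\omega_0)=d$ if (a) $\omega_0<\Omega$ and $|d|\le1$, or (b) $d\in D$.*

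*Proof.* (a) Put $p_0=(1-d)/(1+d)$, allowing $p_0=\infty$. Choose $\eta\in(0,\Omega)$ with $\eta/(j\omega_0)\ne p_0$. Define real numbers $q_0\ge0$ and $q_1$ by $q_0+q_1/(j\omega_0)=1/(p_0-\eta/(j\omega_0))$, and set
$$q=q_0+\frac{q_1}{s}+\frac{s^2+\omega_0^2}{\varepsilon s},\qquad p=\frac\eta s+\frac1q,\qquad\delta=\frac{1-p}{1+p}.$$
Then $\delta(j\omega_0)=d$. For small $\varepsilon>0$ both $q$ and $p$ are positive real, so $\delta$ is stable and bounded by one. As $\varepsilon\to0$, $1/q(j\omega)\to0$ uniformly for $|\omega|\ge\Omega$. Hence $|p|<1$ there for small $\varepsilon$, which gives $\operatorname{Re}\delta>0$.

(b) Let $\psi$ map the unit disc conformally onto $D$ and be real on the real axis. Choose $t$ with $|\psi^{-1}(d)|<t<1$. A Taylor polynomial $P$ of $\psi(t\zeta)$ of high degree has real coefficients and maps the closed disc into $D$. By Hurwitz's theorem it takes the value $d$ at some $\zeta_0$ in the disc. Part (a), used with a crossover frequency above $\omega_0$, gives a stable $\delta_0$ bounded by one with $\delta_0(j\omega_0)=\zeta_0$. Take $\delta=P\circ\delta_0$. ∎

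The resolvent identity gives $(I+Z\Delta)(I-B^TY^{-1}B\Delta)=I$. Thus, for any stabilizing equipment, $Z$ has no finite poles in $\overline{\mathbb C}_+$ and
$$\det\big(I+Z(s)\Delta(s)\big)\ne0\quad\text{for }s\in\overline{\mathbb C}_+\text{ and all admissible }\Delta.\tag{2}$$
The next lemma adapts [11] to loads with a crossover frequency.

**Lemma 2.** *(a) If reciprocal equipment stabilizes the network, then $\|Z(j\omega)\|\le1$ on the band.*

*(b) If the equipment is passive, has no finite poles in $\overline{\mathbb C}_+$, and gives $\|Z(j\omega)\|<1$ on the band, then it stabilizes the network.*

*Proof.* (a) Otherwise, by continuity, $\mu=\|Z(j\omega_0)\|>1$ for some $0<\omega_0<\Omega$. Since $Z$ is symmetric, Takagi's factorization [17] gives $x\neq0$ with $Z(j\omega_0)x=\mu\bar x$. Use Lemma 1 to choose $\delta_k(j\omega_0)=-x_k/(\mu\bar x_k)$, with the value zero if $x_k=0$. Then $(I+Z\Delta)\bar x=0$ at $j\omega_0$, contrary to (2).

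(b) The Hermitian part of $Y_0$ is positive definite on $\overline{\mathbb C}_+$. For admissible loads, $Y(j\omega)$ is therefore nonsingular outside the band. It is also nonsingular on the band, because $\det Y=\det Y_0\det(I+Z\Delta)$.

Consider the admissible family $\Delta_t=(1-t)\Delta+tI$. Since $\delta_k(\infty)\ge0$, its diagonal entries have positive real part for large $|s|$, uniformly in $t\in[\varepsilon,1]$. The zeros of $\det Y$ in $\mathbb C_+$ can thus neither come from infinity nor cross the imaginary axis. There are none at $t=1$, hence none for $t>0$, and by Hurwitz's theorem none at $t=0$. ∎

**Remark 1.** A simple converter model is already close to the worst case. Take $\delta=(s-\Omega)/(s+\Omega)$ behind one line from a grounded site. The characteristic polynomial is $\rho_S\tau s^2+(1+\rho_S-\rho_S\Omega\tau)s+\Omega(1-\rho_S)$. Stability is lost at $\rho_S(\Omega\tau-1)=1$, which for large $\Omega\tau$ is close to $\gamma_S=1$.

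### B. Network Decomposition and Capacitor Sizing

For reciprocal equipment, block elimination gives
$$Z=Z_S+HWH^T,\qquad W=(Y_0^{-1})_{SS}.\tag{3}$$
Here $H(s)u=B^Tv$, where $v$ is the voltage vector with $v|_S=u$ and $(Y_{\mathcal N}v)|_F=0$. For this vector, $u^\dagger W^{-1}u=v^\dagger Y_0v$.

We estimate the first term of (3) using the Augmented Conductance of [1],
$$G_e=\operatorname{Re}\frac{e^{j\phi}}{z_e(j\omega)}=\frac{r_e\cos\phi+\omega L_e\sin\phi}{r_e^2+\omega^2L_e^2}.$$
The grounded network contains no capacitors, so positive angles $\phi$ are available. Put
$$\Theta_e=\arctan\Omega\tau_e,\qquad\Phi=\tfrac12(\Theta_{\max}+\Theta_{\min}),\qquad\kappa=\cos\tfrac12(\Theta_{\max}-\Theta_{\min}).$$
Always $\kappa>1/\sqrt2$, and $\kappa=1$ in a uniform network.

**Lemma 3.** *For every $S$ and every $\sigma>0$,*
$$\gamma_S\le\|K_S\|/\kappa\le\big(1+(\Omega\tau_{\min})^{-2}\big)\,\Omega\Lambda_S,\tag{4}$$
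$$\gamma_S\le\sqrt{1+\Omega^2/\sigma^2}\;\|Z_S(\sigma)\|.\tag{5}$$

*Proof.* Fix $0\le\omega\le\Omega$ and suppose that $G_e\ge c/\ell_e$ for all lines, with $c>0$. Let $v$ be the response of the grounded network to the currents $Bx$. By (1),
$$c\,\|B^Tv\|^2\le\|K_S[\ell]\|\operatorname{Re}[e^{j\phi}v^\dagger Y_{\mathcal N}v]\le\|K_S[\ell]\|\,\|B^Tv\|\,\|x\|.\tag{6}$$
Hence $\|Z_S(j\omega)\|\le\|K_S[\ell]\|/c$.

For (5), take $\tan\phi=\omega/\sigma$. The inequality $(r_e+\omega^2L_e/\sigma)(r_e+\sigma L_e)\ge r_e^2+\omega^2L_e^2$ gives $G_e\ge\cos\phi/z_e(\sigma)$, and (6) applies.

For (4), take $\tan\phi=P:=(\omega/\Omega)\tan\Phi$ and put $X=\omega\tau_e$. Then
$$G_e=\frac{1+XP}{r_e(1+X^2)\sqrt{1+P^2}},\qquad\frac{d\log G_e}{d\log\omega}=\frac{2XP}{1+XP}-\frac{P^2}{1+P^2}-\frac{2X^2}{1+X^2}.$$
The derivative is clearly nonpositive if $X\ge P$. Suppose $X<P$. Since $\Phi\le\pi/4+\Theta_e/2$, we have $\tan\Phi\le\tan\Theta_e+\sec\Theta_e$. This gives $P(P-2X)\le1$ at $\omega=\Omega$, and so at all smaller $\omega$. Therefore $1+P^2\le2(1+XP)$, and
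$$\frac{P^2}{1+P^2}+\frac{2X^2}{1+X^2}\ge\frac{P^2/2+2X^2}{1+XP}\ge\frac{2XP}{1+XP}.$$
In both cases $G_e$ is at least its value at $\Omega$, which is $\cos(\Phi-\Theta_e)/|z_e(j\Omega)|\ge\kappa/|z_e(j\Omega)|$. This proves the first inequality in (4). The second follows from $|z_e(j\Omega)|\le\Omega L_e/\sin\Theta_{\min}$ and $\kappa\ge\sin\Theta_{\min}$. ∎

**Remark 2.** Suppose that the loads have a path decomposition in the sense of [1], with paths $\Pi_k$ ending at sites or sources. Then (1) and the Cauchy–Schwarz inequality give $\|K_S\|\le\max_kY_k\sum_{e\in\Pi_k}|z_e(j\Omega)|$. So $\gamma_S<1$ can be certified path by path.

The second term of (3) is handled by the two-band argument of [1].

**Theorem 1.** *Suppose $\gamma_S<1$. Let the numbers $\hat Y_m\ge0$, $m\in S$, satisfy $\|H(j\omega)u\|^2\le\sum_m\hat Y_m|u_m|^2$ on the band for all $u$. Then capacitors*
$$C_m>\frac{\tau\hat Y_m}{(1-\gamma_S)\sqrt{1-\rho}},\qquad m\in S,\tag{7}$$
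*stabilize the network. Such numbers always exist. In a uniform network they can be chosen with $\sum_m\hat Y_m\le\sum_kY_k$.*

*Proof.* We verify the hypothesis of Lemma 2(b) for $0\le\omega\le\Omega$.

First let $\rho(1+\omega^2\tau^2)<1$. Repeat (6) for the ungrounded network with $\phi=0$ and $\ell=r$. The capacitors contribute nothing to the real part, so $\|Z(j\omega)\|\le\rho(1+\omega^2\tau^2)<1$.

Otherwise $\omega\tau/\sqrt{1+\omega^2\tau^2}\ge\sqrt{1-\rho}$. Choose $c>1/((1-\gamma_S)\sqrt{1-\rho})$ with $C_m\ge c\tau\hat Y_m$ for all $m$, and take $\phi=-\arctan(1/(\omega\tau))$. Every line has $G_e\ge0$, and capacitor $m$ has Augmented Conductance $\omega C_m/\sqrt{1+\omega^2\tau^2}$. For $u=WH^Tx$ and $M^2=\sum_m\hat Y_m|u_m|^2$, we obtain
$$c\sqrt{1-\rho}\,M^2\le\operatorname{Re}[e^{j\phi}u^\dagger W^{-1}u]\le|(H\bar u)^Tx|\le M\|x\|.$$
Since $\|Hu\|\le M$, this gives $\|HWH^T\|\le1/(c\sqrt{1-\rho})<1-\gamma_S$. By (3), $\|Z(j\omega)\|<1$.

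The choice $\hat Y_m=\max_{|\omega|\le\Omega}\|H(j\omega)\|^2$ is always possible. In a uniform network $H_{km}=\sqrt{Y_k}\,h_{km}$, where $h_{km}$ is the DC voltage at $k$ when site $m$ is held at one and the other sites at zero. These voltages satisfy $h_{km}\ge0$ and $\sum_mh_{km}\le1$. By Cauchy–Schwarz, $\hat Y_m=\sum_kh_{km}Y_k$ has the required properties. ∎

For $S=\mathcal L$ we have $\gamma_S=0$ and $\hat Y_k=Y_k$. Then (7) is the capacitor rule of [1], with $\rho$ in place of the path loading.

## IV. Stability Limits

### A. Limits for Given Sites

For $b>0$ and $w\in\mathbb C_+$, let
$$A_b(w)=\arg(w+jb)-\arg(w-jb)\in(0,\pi)$$
be the angle that the segment $[-jb,jb]$ subtends at $w$. This function is harmonic and equals $2\arctan(b/w)$ for real $w$. On the imaginary axis its boundary value is $\pi$ inside the segment and $0$ outside.

We use the following form of the maximum principle [18, Sec. 3.6]. Let a function be subharmonic and bounded above on $\mathbb C_+$ minus a finite set. If its upper limit is nonpositive at all but finitely many points of the imaginary axis, then the function is nonpositive.

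**Lemma 4.** *Let $w\not\equiv0$ be real rational, with no finite poles and with $\operatorname{Re}w\ge0$ in $\overline{\mathbb C}_+$. Suppose that $|\cos\theta+w(j\omega)|\le1$ on the band, where $0<\theta\le\pi/2$. Then, for all $\sigma>0$,*
$$\arctan\frac{\sin\theta}{w(\sigma)}\ge\Big(1-\frac\theta\pi\Big)\arctan\frac\Omega\sigma.\tag{8}$$

*Proof.* Put $b=\sin\theta$. The function $w$ maps $\mathbb C_+$ into itself. On the band its values lie in a circular segment with chord $[-jb,jb]$. By the inscribed angle theorem, $A_b\ge\pi-\theta$ on this segment away from its two corners, with equality on the arc. The corners are attained at only finitely many frequencies.

The bounded harmonic function $(1-\theta/\pi)A_\Omega(s)-A_b(w(s))$ thus has nonpositive upper limit at all but finitely many boundary points. Hence it is nonpositive. Put $s=\sigma$. ∎

Delete the sites and the sources from the network. A line is *load-side* if it has an end in a remaining component that contains a load.

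**Theorem 2.** *Suppose that passive reciprocal equipment at $S$ stabilizes the network.*

*(a) Then $\Omega\Lambda_S\le2$ and $\gamma_S\le10/3$.*

*(b) If all load-side lines have time constant $\tau_0$, then*
$$\rho_S\le\cos\theta^*,\quad\text{where }\ \tan\theta^*=\Big(1-\frac{\theta^*}\pi\Big)\Omega\tau_0,\quad0<\theta^*<\frac\pi2.\tag{9}$$
*In particular, $\gamma_S<2$.*

*Proof.* For a real unit vector $x$, the function $f=x^TZx$ is positive real and not identically zero. By Lemma 2(a), $|f|\le1$ on the band.

(a) Lemma 4 with $\theta=\pi/2$ gives $f(\sigma)\le(\sigma+\sqrt{\sigma^2+\Omega^2})/\Omega$. In (3), $H(\sigma)$ is real and $W(\sigma)\succeq0$. Therefore
$$\|Z_S(\sigma)\|\le\|Z(\sigma)\|\le\frac{\sigma+\sqrt{\sigma^2+\Omega^2}}{\Omega}.$$
Dividing by $\sigma$ and letting $\sigma\to\infty$ gives $\Omega\Lambda_S\le2$. At $\sigma=3\Omega/4$ the right side equals 2, and (5) gives $\gamma_S\le10/3$.

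(b) Assume $\rho_S>0$, since otherwise there is nothing to prove. The load-side impedances have the common factor $1+s\tau_0$. So $H$ is a constant real matrix and $Z_S=(1+s\tau_0)K_S[r]$. Take $x$ to be a leading eigenvector of $K_S[r]$ and put $h=H^Tx$. Then
$$w(s):=f(s)-\rho_S=s\tau_0\rho_S+h^TW(s)h$$
is positive real, with $w(\sigma)\ge\sigma\tau_0\rho_S$.

Since $w\not\equiv0$ and $|\rho_S+w|\le1$ on the band, we have $\rho_S<1$. Write $\rho_S=\cos\theta$, multiply (8) by $\sigma$, and let $\sigma\to\infty$. This gives $\tan\theta\ge(1-\theta/\pi)\Omega\tau_0$, that is, $\theta\ge\theta^*$. Finally, $\tan\theta^*>\Omega\tau_0/2$ implies
$$\gamma_S^2=\rho_S^2(1+\Omega^2\tau_0^2)<\frac{1+\Omega^2\tau_0^2}{1+\Omega^2\tau_0^2/4}<4.\qquad∎$$

The quantity $\gamma_S$ is proportional to a common scaling of the ratings. Theorems 1 and 2 therefore have a simple reading in a uniform network: whatever ratings passive reciprocal equipment can support, capacitors at the same sites support half of them.

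With controlled equipment, $Z$ need be neither symmetric nor positive real, and Lemma 2(a) is unavailable. We work with its eigenvalues instead.

**Theorem 3.** *If controlled equipment at $S$ stabilizes the network, then $\Omega\Lambda_S\le2$. Consequently, stabilization by equipment that is either controlled or passive reciprocal requires*
$$\gamma_S\le2+\frac{2}{(\Omega\tau_{\min})^2}.$$

*Proof.* The last statement follows from the first, Theorem 2(a) and (4). For the first, assume $\Lambda_S>0$.

*Step 1: high frequencies.* As $s\to\infty$, the blocks of $Y_0$ in the order $S,F$ are
$$Y_0=\begin{pmatrix}sC_{SS}+O(1)&O(1)\\O(s^{-1})&s^{-1}\Gamma+O(s^{-2})\end{pmatrix},$$
where $\Gamma\succ0$ is the grounded Laplacian with weights $1/L_e$. The Schur complement of the first block is $s^{-1}\Gamma+O(s^{-2})$. So the $FF$ block of $Y_0^{-1}$ is $s\Gamma^{-1}+O(1)$, and the other blocks are $O(1)$. Thus $Z(s)=sK_S[L]+O(1)$, and for real $\sigma\to\infty$ the matrix $Z(\sigma)$ has an eigenvalue $\sigma(\Lambda_S+o(1))$.

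*Step 2: location of the spectrum.* Apply (2) with $\Delta=\delta I$. By Lemma 1(a), all eigenvalues of $Z(j\omega)$ lie in the open unit disc for $0<|\omega|<\Omega$. By continuity they lie in the closed disc at $\omega=0$. Together with Lemma 1(b) and conjugate symmetry, this shows that $\det(I+dZ(s))$ has no zero on the imaginary axis for any constant $d\in D$.

Multiply this determinant by a fixed polynomial in $s$, without zeros in $\overline{\mathbb C}_+$, to obtain a polynomial in $(d,s)$. Its degree in $s$ is constant outside a finite set of values of $d$. The rest of $D$ is connected, so the number of zeros in $\mathbb C_+$ is constant there. That number is zero, because real constants $d\in(0,1)$ are admissible loads. Hurwitz's theorem covers the exceptional values.

Hence no eigenvalue of $Z(s)$, $s\in\mathbb C_+$, satisfies both $\operatorname{Re}\lambda<0$ and $|\lambda|>1$. Outside a finite set of points $s$, the eigenvalues are locally analytic functions. A nonconstant branch is an open map. A constant branch is an eigenvalue for all $s$, so it lies in the open unit disc. All branches therefore take values in the open set $\mathcal O=\mathbb C_+\cup\{|\lambda|<1\}$.

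*Step 3: maximum principle.* Define $U=\max(0,\pi/2-A_1)$ on $\mathbb C_+$ and $U=0$ on the open unit disc. The definitions agree on the overlap, where $A_1>\pi/2$. So $U$ is subharmonic on $\mathcal O$, with $0\le U\le\pi/2$.

The maximum $u(s)$ of $U$ over the eigenvalues of $Z(s)$ is subharmonic on $\mathbb C_+$ minus a finite set. It vanishes near each point $j\omega$ with $0<|\omega|<\Omega$. The maximum principle gives $u\le(\pi-A_\Omega)/2$. Thus
$$A_1(\lambda)\ge\tfrac12A_\Omega(s)$$
for every eigenvalue $\lambda\in\mathbb C_+$ of $Z(s)$, outside that finite set. For the eigenvalue of Step 1, the two sides are asymptotic to $2/(\sigma\Lambda_S)$ and $\Omega/\sigma$. Hence $\Omega\Lambda_S\le2$. ∎

We now show that the constant 2 and the bound (9) cannot be lowered, even for equipment that draws no direct current.

**Theorem 4.** *Consider a source, a site and a load connected in a chain by two lines. In each of the following cases there is such a network with $\rho<1$ that is stabilized by an RLC one-port with $Y_{\mathcal E}(0)=0$. The one-port is also controlled equipment in the sense of Definition 2.*

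*(a) The load-side line has any prescribed time constant $\tau_0$, and $\rho_S$ is any prescribed number in $(0,\cos\theta^*)$. The other line may have a larger time constant.*

*(b) The network is uniform, with $\tau$ large enough, and $\Omega\Lambda_S$ is any prescribed number in $(0,2)$. In particular, $\gamma_S$ can be arbitrarily close to 2.*

*Proof.* Normalize the rating to one. Let the load-side line be $R+sL$ with $R=\cos\theta$, temporarily allowing $\theta=\pi/2$. Put $b=\sin\theta$ and $\alpha=1-\theta/\pi$, and assume
$$L<L^*:=b/(\alpha\Omega).$$
This holds in case (a) by (9). For $R=0$ it reads $\Omega L<2$.

The function $\arctan(\Omega/s)$ maps $\mathbb C_+$ onto the strip $0<\operatorname{Re}\zeta<\pi/2$, with real part $A_\Omega(s)/2$. Define
$$w^*(s)=b\cot\big(\alpha\arctan(\Omega/s)\big).$$
This function maps $\mathbb C_+$ into itself, is continuous on $\overline{\mathbb C}_+$, and satisfies $A_b(w^*)=\alpha A_\Omega$. So $|R+w^*(j\omega)|=1$ on the band, and $w^*(j\omega)$ is imaginary outside it. Also $w^*=sL^*+O(1/s)$. The Poisson formula gives
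$$W^*(s):=w^*(s)-sL^*=\frac2\pi\int_0^\Omega\frac{s}{s^2+\nu^2}\operatorname{Re}w^*(j\nu)\,d\nu .$$
With $t=L/L^*<1$ we have, on the band,
$$|R+j\omega L+tW^*|=|R+tw^*|\le(1-t)R+t<1 .$$

Replace $s$ by $s+\varepsilon$ in $tW^*$, and then replace the integral by a Riemann sum. Both steps cause arbitrarily small uniform errors on the band. We obtain
$$W_0(s)=\sum_i\frac{c_i(s+\varepsilon)}{(s+\varepsilon)^2+\nu_i^2},\quad c_i>0,\qquad\eta:=\max_{|\omega|\le\Omega}|R+j\omega L+W_0(j\omega)|<1 .$$
Each term is the impedance of a capacitor, a resistor and an RL branch in parallel. In particular $\operatorname{Re}W_0>0$ on $\overline{\mathbb C}_+$.

Let the source-side line be $R_1+sL_1$, with $R_1>0$ fixed and $R+R_1<1$. The equipment is $W_0$ in series with a capacitor $C=L_1^2$, in fixed units. Its admittance vanishes at zero, has no finite poles in $\overline{\mathbb C}_+$, and is a positive multiple of $s$ plus a proper function. The load sees
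$$Z=R+sL+\Big(\frac1{R_1+sL_1}+\frac1{W_0+1/(sC)}\Big)^{-1}.$$
We claim that
$$\limsup_{L_1\to\infty}\ \max_{|\omega|\le\Omega}|Z(j\omega)|\le\max(\eta,R+R_1)<1.\tag{10}$$
Take sequences $L_1\to\infty$ and $\omega\to\omega_\infty$ in $[0,\Omega]$. If $\omega_\infty>0$, the bracket tends to $1/W_0(j\omega_\infty)$, so $\limsup|Z|\le\eta$.

If $\omega_\infty=0$, pass to a subsequence on which $\omega L_1$ either tends to zero or stays away from zero. In the first case the first term of the bracket tends to $1/R_1$. In the second case $\omega C\to\infty$, and the second term tends to $1/W_0(0)$. Both terms have nonnegative real part, so $\limsup|Z|\le R+\max(R_1,W_0(0))$. Since $R+W_0(0)\le\eta$, this proves (10).

Lemma 2(b) now gives (a). For (b), carry out the construction with $R=0$ and then give the load-side line the resistance $LR_1/L_1$. The network becomes uniform, while $Z$ changes by a constant that tends to zero. So (10) persists. Here $\Lambda_S=L$ and $\gamma_S\ge\Omega L$. ∎

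### B. The Number of Sites

We now let the designer choose $S$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K_\emptyset$. Splitting lines does not change them, and in a uniform network they are the singular values of $Z_\emptyset(j\Omega)$.

Let $\beta$ be the least number of buses whose deletion, together with all sources, leaves a forest. Radial networks have $\beta=0$, as do rings that pass through a source.

**Lemma 5.** *For every $t>0$ there is a set $S$ with $\|K_S\|\le t$ and $|S|\le\beta+\#\{i:\lambda_i\ge t\}$.*

*Proof.* With $\ell_e=|z_e(j\Omega)|$, consider the real quadratic form
$$Q(v)=\sum_e(\nabla_ev)^2/\ell_e-\|B^Tv\|^2/t .$$
By (1), it suffices to make $Q\ge0$ on vectors that vanish on $S$. By the min-max principle, a subspace on which $Q\le0$ has dimension at most $\#\{i:\lambda_i\ge t\}$. Below, "$Q$ on $T$" means its restriction to vectors supported on the set $T$.

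First put sites at $\beta$ buses that break all cycles, and call the other buses of $\mathcal V$ *open*. Each step adds one site and *closes* some buses. We maintain two properties: no line joins an open bus to a closed one, and $Q\ge0$ on the closed buses.

If $Q\ge0$ on every tree of open buses, we are done. Otherwise, root a tree on which this fails. Choose a bus $m$ such that $Q$ is not semidefinite on the set $T$ consisting of $m$ and its descendants, but is semidefinite on the subtree of each child. Here semidefinite means nonnegative. Then $Q\ge0$ on $T\setminus\{m\}$. There are three cases.

1. *The bus $m$ is the root.* Make $m$ a site and close $T\setminus\{m\}$. Record a vector $f\neq0$ supported on $T$ with $Q(f)\le0$.
2. *The bus $m$ is not the root, and $Q$ is singular on $T\setminus\{m\}$.* Make $m$ a site and close $T\setminus\{m\}$. Record a null vector $f\ne0$ supported on $T\setminus\{m\}$.
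3. *The bus $m$ is not the root, and $Q$ is positive definite on $T\setminus\{m\}$, which may be empty.* The minimum of $Q$ on $T$ subject to $v_m=1$ is attained and equals some $-c<0$. On the line $e$ from $m$ to its parent, put a site at the fraction $\xi\in(0,1)$ from $m$ given by $1/(\xi\ell_e)=1/\ell_e+c$. This adds $cv_m^2$ to $Q$ on $T$, which becomes semidefinite with a null vector $f\ne0$. Record $f$ and close $T$.

Each step preserves the two properties and reduces the number of open buses, so the process ends. After a step, no bus in or adjacent to the support of $f$ is open. Later steps split only lines with two open ends, and record only vectors supported on open buses. Thus the recorded vectors keep their values of $Q$, have disjoint supports, and are $Q$-orthogonal. On their span $Q\le0$, which bounds the number of steps as required. ∎

**Theorem 5.** *Let $n_{\rm rec}$ be the least number of sites at which some reciprocal equipment, active or passive, stabilizes the network. Let $n_{\rm cap}$ be the least number for capacitors alone. Then*
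$$\#\{i:\lambda_i>1/\kappa\}\le n_{\rm rec}\le n_{\rm cap}\le\beta+\#\{i:\lambda_i\ge\kappa\}.$$
*In particular, if the network is uniform, $\beta=0$, and no $\lambda_i$ equals one, then*
$$n_{\rm rec}=n_{\rm cap}=\#\{i:\lambda_i>1\}.\tag{11}$$

*Proof.* For the upper bound, apply Lemma 5 with $t<\kappa$ so close to $\kappa$ that no eigenvalue lies in $[t,\kappa)$. Then $\gamma_S<1$ by (4), and Theorem 1 supplies the capacitors.

For the lower bound, suppose that reciprocal equipment at $S$ stabilizes the network. Let $E$ be the complex span of the eigenvectors of $K_\emptyset$ with $\lambda_i>1/\kappa$, and suppose $\dim E>|S|$. The rational matrix
$$Z_\emptyset-Z=B^TY_0^{-1}Y_{\mathcal E}Y_{\mathcal N}^{-1}B$$
has rank at most $|S|$ and no pole at $j\Omega$. Hence some unit vector $x\in E$ satisfies $Z(j\Omega)x=Z_\emptyset(j\Omega)x$.

Let $i_e$ be the line currents produced at frequency $\Omega$ by the injection $Bx$ in the network without equipment. Then $x^\dagger Z(j\Omega)x=\sum_ez_e(j\Omega)|i_e|^2$, and
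$$\operatorname{Re}\big[e^{-j\Phi}x^\dagger Z(j\Omega)x\big]\ge\kappa\sum_e|z_e(j\Omega)|\,|i_e|^2\ge\kappa\,x^\dagger K_\emptyset x>1 .$$
The middle inequality is Thomson's principle, applied to the real and imaginary parts: among all flows with given injections, the flow in a resistive network dissipates least. The conclusion contradicts Lemma 2(a). ∎

**Remark 3.** A term of order $\beta$ is needed in the bound on $n_{\rm cap}$. Join $n\ge3$ equal loads to each other and to a source by identical lines with $|z(j\Omega)|Y_k=n+\frac12$, taking $\Omega\tau$ large enough that $\rho<1$. Then $\beta=n-2$, and only $\lambda_1$ exceeds one.

Each site touches at most two load buses, by lying at a bus or on an incident line. If $2|S|<n$, testing (1) with the indicator of the untouched load buses gives $\gamma_S\ge(n+\frac12)/(1+2|S|)$. By Theorem 2(b), passive reciprocal equipment needs more than $\beta/4$ sites.

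### C. Relationship to Augmented Power Dissipation

The certificate of [1] rotates lines and capacitors by a common angle. For undamped capacitors this limits its range.

**Lemma 6.** *Consider a uniform network with capacitors of total value $C_\Sigma>0$ at $S$. Let $g$ be the sum of $1/r_e$ over the lines that end at a source. Suppose that for each $0<\omega<\Omega$ some angle $\phi$ gives*
$$\operatorname{Re}[e^{j\phi}v^\dagger Y_0(j\omega)v]\ge\|B^Tv\|^2\quad\text{for all }v.$$
*Then $\rho_S(1+\Omega^2\tau^2)\le1+g/(\Omega C_\Sigma)$. If the capacitors have nonnegative Augmented Conductance, as [1, Theorem 2] requires, then $\rho_S(1+\Omega^2\tau^2)\le1$.*

*Proof.* Assume $\rho_S>0$. A maximizer in (1) with $\ell=r$ gives $\rho_S(1+\omega^2\tau^2)\le1+\omega\tau\sin\phi$. The vector of all ones gives $\omega C_\Sigma\sin\phi\le g/\sqrt{1+\omega^2\tau^2}$, and hence $\omega\tau\sin\phi\le g/(\omega C_\Sigma)$. Nonnegative Augmented Conductance of a capacitor means $\sin\phi\le0$. Let $\omega\to\Omega$. ∎

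The element-wise certificate thus requires $\gamma_S\le1/\sqrt{1+\Omega^2\tau^2}$, whereas Theorem 1 requires only $\gamma_S<1$. The first bound of the lemma also covers the extension suggested in [1], in which extra paths compensate the capacitors. The lemma does not concern capacitors with series resistors, which admit positive angles.

By (3), $K_\emptyset-K_S$ has rank at most $|S|$, so $\|K_S\|\ge\lambda_{|S|+1}$ when $|S|<|\mathcal L|$. With undamped capacitors, the element-wise certificate therefore needs at least
$$\#\big\{i:\lambda_i>1/\sqrt{1+\Omega^2\tau^2}\big\}\tag{12}$$
sites, if it uses any. This should be compared with (11).

## V. Numerical Examples

We evaluate the formulas with the data of [1]: $Y_k=0.1016$ S, $\Omega=30160$ rad/s, $\tau=1$ ms, and a line resistance of 0.2 ohm/km.

### A. Capacitor Placement

One load is fed through a 5 km line, with one site on the line.

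| Statement | Distance from site to load |
|---|---|
| Element-wise certificate with an undamped capacitor (Lemma 6) | at most about 54 m |
| A capacitor sized by (7) stabilizes (Theorem 1) | up to 1.63 km |
| No passive one-port stabilizes (Theorem 2) | beyond 3.14 km |
| No controlled equipment stabilizes (Theorem 3) | beyond 3.27 km |

The example in [1] reaches 100 m with 140 µF by treating the line segment and the capacitor as a single element. Theorem 1 confirms that design, since (7) is satisfied at this distance by 115 µF.

### B. Multi-Load Feeder

A feeder supplied at one end carries 20 loads at intervals of 50 m, so each section has $r=0.01$ ohm. The eigenvalues are
$$\lambda_i=\frac{rY_k\sqrt{1+\Omega^2\tau^2}}{4\sin^2\big((2i-1)\pi/82\big)},$$
and $\rho\approx0.173$. The count (12) is seven. Only $\lambda_1$ exceeds one, so by (11) exactly one site is needed.

A site at the fourteenth load gives $\gamma_S\approx0.611$ and $\hat Y=13.5\,Y_k$. By (7), a single 3.9 mF capacitor there stabilizes all admissible loads.

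## VI. Conclusion

For loads described by admittance bounds and a common crossover frequency, the placement of stabilizing equipment is governed by the network impedance with the sites grounded. In a uniform network, capacitors succeed when $\gamma_S<1$, and passive reciprocal equipment fails when $\gamma_S\ge2$. The second threshold is sharp, and coordinated linear control moves it very little when the lines are inductive at crossover. In uniform radial networks, outside the borderline case, the least number of sites for reciprocal equipment is an eigenvalue count that capacitors attain.

Several questions remain open. For arbitrary mixtures of line time constants, we have shown only that the best constant for passive reciprocal equipment lies between 2 and $10/3$. We do not know whether nonreciprocal control can use fewer sites than (11). Our limits concern linear time-invariant shunt equipment that must tolerate every admissible load. Nonlinear or time-varying equipment, and more detailed knowledge of the converters, lie outside their scope.
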